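# Saddle-to-Saddle Dynamics Along the Full Trajectory of Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear networks trained from small weights learn in stages, gaining one rank at a time. Zhang, Saxe and Latham (2026) proved a timescale separation for the linearized first stage and left the later stages open. We describe every stage of the exact gradient flow of a two-layer linear network, for any width and almost every initial direction, under a regularity condition on the loss alone. As the initialization vanishes, we obtain a uniform approximation of the trajectory, the transition times up to an additive $o(1)$, and the exact order of the modes not yet learned. We then prove regularity in two settings. It holds for an open and dense set of smooth losses, except at the last stage of a square map, where it can fail on an open set. It also holds for squared loss on almost every data set with a spectral gap, without whitening or commutativity. The second result proves a conjecture of Kunin et al. (2025) for those data sets. An example shows that the conjecture does not hold for every data set.

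## 1 Introduction

The loss of a linear network with small initial weights falls in a staircase, and the rank of the network rises at each step (Saxe et al., 2014). Zhang, Saxe and Latham (2026), hereafter ZSL, attribute such staircases to saddles inherited from narrower networks, joined by invariant manifolds. Their theorem on dynamics (Theorem 4) concerns the flow linearized at zero. Suppose the weights start at scale $\epsilon$ and the leading singular values of the input-output correlation are $s_1>s_2$. When the first mode reaches order one, the others are $O(\epsilon^{1-s_2/s_1})$.

ZSL treat the later stages heuristically and raise several questions (their Appendices A.1 and C, and Remark 2). Does the nonlinear flow reach the later saddles? Which saddles does it select? Does the current saddle determine the next?

We address these questions with three theorems. Theorem 2 replaces the linearized first-stage estimate with a sharp description of the full nonlinear trajectory for any *regular* loss. Theorem 3 shows that regular losses are open and dense. Theorem 4 proves regularity for squared loss with correlated inputs, almost everywhere under an explicit gap condition, and identifies the saddles.

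**Related work.** Full trajectories are known for whitened inputs or initializations aligned with the data (Saxe et al., 2014; Gidel et al., 2019; Martin et al., 2026). They are also known for diagonal networks (Berthier, 2023; Pesme & Flammarion, 2023) and for matrix sensing under restricted isometry (Jin et al., 2023).

For general losses, the closest works are Li et al. (2021) and Jacot et al. (2021), who introduced the escape paths used here. Both prove the first transition. For later transitions, Li et al. assume that the trajectory approaches each saddle from a favorable direction, and Jacot et al. state the full picture as a conjecture. For squared loss, the saddles (8) and the leading-order times (4) were conjectured by Kunin et al. (2025, Section 4). Those formulas are theirs.

Our proofs use three classical ideas: Levinson's treatment of integrable perturbations, Evans-function determinants along connecting orbits, and the Kupka–Smale perturbation method.

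## 2 Network Setup

We study the linear case of ZSL,
$$f(x)=\sum_{i=1}^H v_iu_i^\top z(x)=Wz,\qquad W=VU^\top\in\mathbb R^{p\times q},\qquad D=\min(p,q).$$
The loss $\mathcal L(W)$ is any $C^\infty$ function with bounded sublevel sets. Stack $V$ above $U$ to form $\Theta$, with columns $\theta_i=(v_i,u_i)$. Gradient flow is
$$\dot\Theta=M(W)\Theta,\qquad M=\begin{bmatrix}0&R\\R^\top&0\end{bmatrix},\qquad R=-\nabla\mathcal L(W),\qquad \Theta(0)=\epsilon\Theta_0.\tag{1}$$

The matrix $J=\mathrm{diag}(I_p,-I_q)$ anticommutes with $M$, so $\Theta^\top J\Theta=V^\top V-U^\top U$ is conserved. Since $W$ stays bounded, so does $\Theta$. Weights are *balanced* if $\Theta^\top J\Theta=0$. A *rotation* $\Theta\mapsto\Theta O$, with $O$ orthogonal, preserves $W$ and maps solutions to solutions.

Let $\mathcal M_k$ be the manifold of rank-$k$ matrices. We call $W$ *critical* if $W^\top R=0$ and $RW^\top=0$. For $W\in\mathcal M_k$, this says that $W$ is a critical point of $\mathcal L|_{\mathcal M_k}$. It is a *rank-$k$ minimum* if the Hessian of this restriction is positive definite. We count $W_0=0$ as the rank-zero minimum.

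We write $\sigma_j$ for the $j$-th largest singular value and $\|\cdot\|$ for the operator norm. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

## 3 Invariant Manifold: Escape Paths Between Saddles

Given a rank-$k$ minimum $W_k$, choose a balanced factorization $\Theta_k^*$ with $k$ columns. Put $M_k=M(W_k)$, so that $M_k\Theta_k^*=0$. Let $s_{k,1}\ge s_{k,2}\ge\cdots$ be the singular values of $R(W_k)$, padded with zeros. The nonzero eigenvalues of $M_k$ are the nonzero numbers $\pm s_{k,i}$. Let $\xi_{k,i}$ be orthonormal eigenvectors for the positive ones.

**Lemma 1 (Escape path).** *Let $W_{k-1}$ be a rank-$(k-1)$ minimum with $s=s_{k-1,1}>s_{k-1,2}$. Exactly one solution of the width-$k$ flow satisfies*
$$\Gamma_k(t)=\big(\Theta_{k-1}^*,\ e^{st}\xi_{k-1,1}\big)+O(e^{2st})\qquad(t\to-\infty).$$
*It is balanced, and its input-output map $Z_k(t)$ has rank $k$.*

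This is the path of Li et al. (2021). Appendix A includes a construction because we need its dependence on the loss. Other choices of $\Theta_{k-1}^*$ and of signs only rotate $\Gamma_k$.

In a wider network, the small units are carried along this path. Let $P(t)$ project onto the orthogonal complement of some linearly independent columns of a solution, and put $\Pi=I-P$. Then $\dot\Pi=PM\Pi+\Pi MP$. Consequently, if $\dot x=Mx$, then $y=Px$ solves
$$\dot y=Ky,\qquad K=(2P-I)MP.\tag{2}$$

Apply this to all columns of $\Gamma_k$, and let $\Psi(t,t')$ be the propagator of (2). If $Z_k(t)\to W_k$, define the *transmission coefficients* by $c_{k,0}=1$ and
$$c_{k,l}=\lim_{T\to\infty}e^{-(S_-+S_+)T}\det\big[\xi_{k,a}^\top\Psi(T,-T)\,\xi_{k-1,b+1}\big]_{a,b=1}^{l},\tag{3}$$
where
$$S_-=s_{k-1,2}+\dots+s_{k-1,l+1},\qquad S_+=s_{k,1}+\dots+s_{k,l}.$$
The coefficient measures how the $l$ fastest small modes before the transition feed the $l$ fastest modes after it.

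**Definition 1.** Let $1\le m\le D$. The loss is *$m$-regular* if, starting from $W_0=0$:

- **(R1)** $s_{k,1}>\dots>s_{k,m-k+1}$ for $0\le k<m$.
- **(R2)** $Z_k(t)$ tends to a rank-$k$ minimum $W_k$ as $t\to\infty$, for $1\le k\le m$.
- **(R3)** $c_{k,l}\ne0$ whenever $k,l\ge1$ and $k+l\le m$.

Under (R1) and (R2), the limits in (R3) exist (Appendix A.2). None of the conditions involves the width or the initialization.

## 4 Saddle-to-Saddle Dynamics

Let $\chi_k$ be the distance from $\Theta_0^\top\xi_{0,k}$ to the span of the vectors $\Theta_0^\top\xi_{0,i}$ with $i<k$. If $H\ge m$, then $\chi_1,\dots,\chi_m>0$ for almost every $\Theta_0$. Set $\tau_0=t_0=0$, and define $\tau_k$ and $t_k$ for $k\le m$ by
$$\sum_{i=0}^{k-1}s_{i,k-i}(\tau_{i+1}-\tau_i)=1,\tag{4}$$
$$\sum_{i=0}^{k-1}s_{i,k-i}(t_{i+1}-t_i)=\log\frac1{\epsilon\chi_k}-\sum_{i=1}^{k-1}\log\left|\frac{c_{i,k-i}}{c_{i,k-i-1}}\right|.\tag{5}$$
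Thus $t_k=\tau_k\log(1/\epsilon)+O(1)$. Subtracting consecutive equations in (4) gives, for $1\le k<m$,
$$s_{k,1}(\tau_{k+1}-\tau_k)=\sum_{i<k}(s_{i,k-i}-s_{i,k+1-i})(\tau_{i+1}-\tau_i).$$
By (R1) and induction, $0<\tau_1<\dots<\tau_m$.

**Theorem 2 (Full trajectory).** *Let $\mathcal L$ be $m$-regular, let $H\ge m$, and fix $\Theta_0$ with $\chi_1,\dots,\chi_m>0$. The following hold as $\epsilon\to0$.*

*(i) For every fixed $T$,*
$$\sup_{0\le t\le t_m+T}\Big\|W(t)-\sum_{k=1}^m\big(Z_k(t-t_k)-W_{k-1}\big)\Big\|\longrightarrow0.\tag{6}$$
*If $m=\min(H,D)$, the supremum may be taken over all $t\ge0$.*

*(ii) For $1\le k\le m$, there are rotations $O_k(\epsilon)$ such that $\Theta(t_k+t)O_k\to(\Gamma_k(t),0)$ locally uniformly in $t$.*

*(iii) For $0\le k<j\le m$ and fixed $\tau\in(\tau_k,\tau_{k+1}]$,*
$$\sigma_j\big(\Theta(\tau\log\tfrac1\epsilon)\big)\asymp\epsilon^{a_j(\tau)},\qquad a_j(\tau)=1-\sum_{i<k}s_{i,j-i}(\tau_{i+1}-\tau_i)-s_{k,j-k}(\tau-\tau_k).\tag{7}$$

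In particular, $W(\tau\log\frac1\epsilon)\to W_k$ for $\tau_k<\tau<\tau_{k+1}$. Taking $k=0$, $j=2$ and $\tau=\tau_1$ in (7) gives the exponent $1-s_{0,2}/s_{0,1}$ of ZSL, now for the nonlinear flow and with a matching lower bound.

The proof is in Appendix B. The difficulty is that the small modes have different powers of $\epsilon$, so a small relative error in one can exceed all the later ones. We therefore follow the volumes that they span after the learned units are projected out. On a plateau, each volume grows at the top eigenvalue of its own linear equation, up to an integrable perturbation. Across a transition, it is multiplied by a transmission coefficient.

### 4.1 General case: regularity is generic

Give the space of losses the topology of uniform convergence of all derivatives on compact sets.

**Theorem 3 (Generic losses).** *Let $1\le m\le D$. Unless $m=p=q$, the $m$-regular losses form an open and dense set. If $m=p=q\ge2$, they are not dense.*

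For generic losses, Theorems 2 and 3 thus prove the depth-two conjecture of Jacot et al. (2021), up to the rotations $O_k(\epsilon)$. They cover the whole trajectory when $p\ne q$ or $H<D$, and all but the last transition otherwise.

The proof, in Appendix C, perturbs the loss near one short arc of each escape path. A gradient perturbation tangent to $\mathcal M_k$ steers the path to a minimum. A normal perturbation leaves the path in place and turns the small modes.

### 4.2 Squared loss: reduced-rank regression

Genericity among smooth losses does not settle a particular finite-dimensional family. We now take
$$\mathcal L(W)=\tfrac12\mathrm{tr}(W\Sigma_{zz}W^\top)-\langle\Sigma_{yz},W\rangle,\qquad\Sigma_{zz}\succ0.$$
Assume that $\Sigma_{yz}\Sigma_{zz}^{-1}\Sigma_{yz}^\top$ has positive eigenvalues $\mu_1>\dots>\mu_D$, with unit eigenvectors $e_i$, and put $\mu_{D+1}=0$. The best rank-$k$ map and its residual are
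$$W_k=\sum_{i\le k}e_ie_i^\top\Sigma_{yz}\Sigma_{zz}^{-1},\qquad R_k=\Big(I-\sum_{i\le k}e_ie_i^\top\Big)\Sigma_{yz}.\tag{8}$$

**Theorem 4 (Correlated inputs).** *Let $1\le m\le D$. For Lebesgue-almost every pair $(\Sigma_{yz},\Sigma_{zz})$ satisfying*
$$\|R_{k-1}\|^2>\|\Sigma_{zz}\|\,\mu_{k+1},\qquad k=1,\dots,m,\tag{9}$$
*the squared loss is $m$-regular, and its sequence of minima is (8).*

The case $m=p=q$ is included. Since $\|R_{k-1}\|^2\ge\lambda_{\min}(\Sigma_{zz})\mu_k$, condition (9) holds whenever $\mu_k>\kappa\mu_{k+1}$ for $k\le m$, where $\kappa$ is the condition number of $\Sigma_{zz}$. This allows any $\kappa$ and any orientation of the covariance.

The proof is in Appendix D. Its key step shows that an escape path lowers the loss by at least the amount guaranteed for one greedy rank-one step. Under (9), this takes the path below every competing saddle.

**Proposition 5 (Failure at equality).** *Let $\Sigma_{zz}=\mathrm{diag}(1,\kappa)$ and $\Sigma_{yz}=\mathrm{diag}(1,a)$, with $1<a<\sqrt\kappa$. Then (9) is an equality for $k=1$, and the staircase given by (4) and (8) fails for every $\Theta_0$.*

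The conjecture of Kunin et al. therefore needs an exceptional set. In this example, the growth rates that order learning for commuting data (Gidel et al., 2019) disagree with the order of the $\mu_i$.

## 5 Implications

**Effect of network width.** For standard Gaussian $\Theta_0$, the $\chi_k^2$ are independent chi-squared variables with $H-k+1$ degrees of freedom. Equation (5) therefore gives the joint limiting law of the transition times. Its solution satisfies
$$t_k=\tau_k\log\frac1{\epsilon\sqrt H}+\text{constant}+O_{\mathbb P}(H^{-1/2}).$$
This quantifies the weak effect of width observed by ZSL.

**Effect of data distribution.** Consecutive residuals in (8) differ by a rank-one matrix. Weyl's inequality gives $s_{0,k}\le s_{1,k-1}\le\dots\le s_{k-1,1}$, and (4) yields
$$1/\|R_{k-1}\|\le\tau_k\le1/\sigma_k(\Sigma_{yz}).$$
To leading order, each rank arrives no later than the linearization at zero predicts.

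**Effect of earlier saddles.** For a regular loss, $W_k$ determines $W_{k+1}$, so the sequence of saddles is Markovian in the sense asked by ZSL. The plateau durations also involve the residuals at all earlier saddles, through (4).

## 6 Discussion

**Scope.** Our results concern two-layer linear networks at fixed dimensions and width. Condition (R1) excludes repeated leading singular values, which the linearized theorem of ZSL allows. Their quadratic case and deeper networks are not covered.

**Removing the gap.** We have not proved that Theorem 4 holds almost everywhere without (9). A weaker statement does hold (Appendix D.4). Unless $m=p=q$, almost every squared loss has arbitrarily small smooth perturbations that are $m$-regular, with exactly the saddles (8) and the times (4).

# Appendix

## A Escape Paths

### A.1 Proof of Lemma 1

Let $L$ be the linearization of the width-$k$ flow at $(\Theta_{k-1}^*,0)$. For $\theta=(v,u)$,
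$$\mathcal L(W+vu^\top)=\mathcal L(W)-\tfrac12\theta^\top M(W)\theta+O(\|\theta\|^4).$$
Hence $L$ is the direct sum of a negative semidefinite matrix and $M_{k-1}$. Its top eigenvalue is $s$, with eigenvector $\bar\xi=(0,\xi_{k-1,1})$.

The deviation from the fixed point solves $\dot y=Ly+N(y)$, where $N=O(\|y\|^2)$ and $DN=O(\|y\|)$. Consider
$$y(t)=e^{st}\bar\xi+\int_{-\infty}^te^{(t-t')L}N(y(t'))\,dt'.\tag{10}$$
For large $T$, the right side is a contraction on the unit ball of the norm $\sup_{t\le-T}e^{-3st/4}\|y(t)\|$. The integral is $O(e^{3st/2})$. Thus $y=O(e^{st})$, and the integral is in fact $O(e^{2st})$.

The difference $d$ of two such solutions satisfies $\frac{d}{dt}\|d\|\le(s+Ce^{st})\|d\|$, with $e^{-st}\|d\|\to0$ at $-\infty$. Grönwall's inequality gives $d=0$.

The conserved matrix $\Gamma_k^\top J\Gamma_k$ tends to zero, so $\Gamma_k$ is balanced. It has rank $k$ near $-\infty$, and (1) preserves rank. Since $V^\top V=U^\top U=\frac12\Gamma_k^\top\Gamma_k$, the map $Z_k$ has rank $k$. ∎

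For balanced weights, $VV^\top=(WW^\top)^{1/2}$ and $UU^\top=(W^\top W)^{1/2}$. So $\Theta\Theta^\top$ is a continuous function of $W$, analytic on each $\mathcal M_k$, and
$$\dot W=\mathcal A_WR:=(WW^\top)^{1/2}R+R(W^\top W)^{1/2}.\tag{11}$$
The symmetric operator $\mathcal A_W$ vanishes on the normal space of $\mathcal M_k$ and is positive definite on the tangent space. Thus (11) is a Riemannian gradient flow (Bah et al., 2022), and rank-$k$ minima are hyperbolic sinks.

### A.2 Transmission coefficients

**Lemma 6 (Integrable perturbations).** *Suppose $\|e^{tL}-\Pi\|\le Ce^{-\beta t}$ for $t\ge0$, where $\Pi$ is a projection and $\beta>0$. Let $\Phi$ be the propagator of $\dot y=(L+\Delta(t))y$.*

*(a) If $t'\le t$ and $\int_{t'}^t\|\Delta\|\le1$, then $\|\Phi(t,t')-e^{(t-t')L}\|\le C'\int_{t'}^t\|\Delta\|$.*

*(b) If $\|\Delta(t)\|\le Ce^{-\beta|t|}$ for $t\ge0$, then $\Phi(T,0)$ has a limit $\Omega=\Pi\Omega$. If the bound holds for $t\le0$, then $\Phi(0,-T)$ has a limit $\Omega=\Omega\Pi$. The rates depend only on $C$ and $\beta$.*

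*Proof.* Since $e^{tL}$ is bounded, (a) follows from variation of constants and Grönwall's inequality. In (b), $\Phi(T,0)$ is bounded for the same reason. Part (a) gives $\Phi(T',0)=\Pi\Phi(T,0)+O(e^{-\beta T})$ for all $T'\ge2T$, which proves the first claim. The second is symmetric. ∎

Write $\Lambda^lB$ for the $l$-th exterior power of a matrix $B$. A wedge of $l$ solutions of (2) solves a linear *wedge equation* with propagator $\Lambda^l\Psi$. Its generator depends linearly on $K$. When $K$ is symmetric, the generator is symmetric, and its eigenvalues are the sums of $l$ eigenvalues of $K$.

Assume (R1) and (R2). Lemma 1 and the sink property give, along $\Gamma_k$,
$$\|K(t)-K_\pm\|\le Ce^{-\beta|t|}\quad\text{for }\pm t\ge0,\tag{12}$$
where $K_-=M_{k-1}-s_{k-1,1}\xi_{k-1,1}\xi_{k-1,1}^\top$ and $K_+=M_k$. For $1\le l\le m-k$, the two limiting wedge generators have simple top eigenvalues $S_\pm$, with eigenvectors
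$$w_-=\xi_{k-1,2}\wedge\dots\wedge\xi_{k-1,l+1},\qquad w_+=\xi_{k,1}\wedge\dots\wedge\xi_{k,l}.$$
By Lemma 6, the limits
$$\Omega_-=\lim_{T\to\infty} e^{-S_-T}\Lambda^l\Psi(0,-T),\qquad\Omega_+=\lim_{T\to\infty} e^{-S_+T}\Lambda^l\Psi(T,0)$$
exist, and $c_{k,l}=w_+^\top\Omega_+\Omega_-w_-$. Moreover, if a solution of the wedge equation satisfies $e^{-S_-t}\omega(t)\to b\,w_-$ at $-\infty$, then
$$\omega(0)=b\,\Omega_-w_-,\qquad e^{-S_+t}\omega(t)\to b\,c_{k,l}w_+\quad(t\to\infty).\tag{13}$$

### A.3 Dependence on the loss

**Lemma 7.** *Conditions (R1) and (R2) together define an open set of losses, on which each $c_{k,l}^2$ is continuous. For a jointly real-analytic finite-dimensional family in this set, each $c_{k,l}^2$ is real-analytic in the parameter.*

*Proof.* By the implicit function theorem, each $W_k$ persists under $C^3$-small perturbations. It varies continuously, as do the simple eigenpairs and a suitable choice of $\Theta_k^*$. The contraction (10) is uniform, so $\Gamma_k(t)$ varies continuously for each $t$. The sink $W_k$ attracts a fixed neighborhood in $\mathcal M_k$ at a uniform exponential rate. Hence (R2) persists and (12) holds uniformly. The limit (3) is then locally uniform, and so is continuous.

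In an analytic family, $W_k$, $\Theta_k^*$ and the simple eigenpairs extend holomorphically to nearby complex parameters. Let $s_0$ be the unperturbed value of $s$ in (10). In a small complex neighborhood, $|s-s_0|\le s_0/10$ and $\|e^{tL}\|\le e^{11s_0t/10}$. So (10), with weight $e^{-3s_0t/4}$, is still a uniform contraction. Its fixed point is holomorphic, with integral term $O(e^{3s_0t/2})$.

Divide the last column of $\Gamma_k$ by $e^{st}$. This does not change the holomorphic projector $P=I-\Gamma_k(\Gamma_k^\top\Gamma_k)^{-1}\Gamma_k^\top$, and it shows that (12) holds uniformly near $-\infty$.

Flow over a bounded time interval is holomorphic in the parameter. Near $W_k$, use an analytic chart of $\mathcal M_k$. The field (11) and the matrix $K$ extend holomorphically there, and the sink attracts a complex neighborhood at a uniform exponential rate.

Thus $K(t)$ is holomorphic on one complex neighborhood for all $t$, with (12) uniform. Lemma 6 applies to complex matrices, so (3) is a uniform limit of holomorphic functions. Squaring removes the dependence on eigenvector signs. ∎

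## B Full Trajectory

We prove Theorem 2. Constants in $O(\cdot)$ do not depend on $\epsilon$, and each $o(1)$ is uniform on the time interval under discussion.

For $0\le k<j\le m$, define the amplitudes
$$\alpha_{k,j}(t)=\epsilon\chi_j\exp\Big(\sum_{i<k}s_{i,j-i}(t_{i+1}-t_i)+s_{k,j-k}(t-t_k)\Big)\prod_{i=1}^k\left|\frac{c_{i,j-i}}{c_{i,j-i-1}}\right|.$$
Equation (5) says that $\alpha_{k,k+1}(t_{k+1})=1$.

We establish the following statement by induction on $k$.

**(I$_k$)** There is a time $t^{\rm in}=t_k+T_\epsilon$, with $T_\epsilon\to\infty$ and $T_\epsilon=o(\log\frac1\epsilon)$, at which the weights have this form after a rotation. The first $k$ columns tend to $\Theta_k^*$ and the others tend to zero. For $k<j\le m$,
$$\theta_j=\alpha_{k,j}\,(\xi_{k,j-k}+o(1)),\qquad\theta_{j'}=o(\alpha_{k,j})\quad\text{for all }j'>j.$$

**Step 1: recovering columns from volumes.** Split $\Theta=(\Theta_1,\Theta_2)$ after $k$ columns, and put $Y=P\Theta_2$, where $P$ projects out $\Theta_1$. Then
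$$\Theta=(\Theta_1,Y)\begin{bmatrix}I&B\\0&I\end{bmatrix},\qquad B=(\Theta_1^\top\Theta_1)^{-1}\Theta_1^\top\Theta_2.\tag{14}$$
We claim that (I$_k$) follows if, at $t^{\rm in}$, we have $\Theta_1\Theta_1^\top\to\Theta_k^*\Theta_k^{*\top}$, $\Theta_2\to0$, and
$$\Lambda^lY=\Big(\prod_{j=k+1}^{k+l}\alpha_{k,j}\Big)\big((\xi_{k,1}\wedge\dots\wedge\xi_{k,l})\,b_l^\top+o(1)\big),\qquad 1\le l\le m-k,\tag{15}$$
for some unit vectors $b_l$.

The two largest singular values of $\Lambda^lY$ are $\sigma_1\cdots\sigma_l$ and $\sigma_1\cdots\sigma_{l-1}\sigma_{l+1}$. Its top left singular vector is the wedge of the first $l$ left singular vectors of $Y$. Hence (15) gives $\sigma_l(Y)\sim\alpha_{k,k+l}$ and $\sigma_{l+1}(Y)=o(\sigma_l(Y))$. It also shows that the $l$-th left singular vector tends to $\xi_{k,l}$, up to sign.

The columns of $Y$ are orthogonal to those of $\Theta_1$. So the singular values and left singular vectors of $(\Theta_1,Y)$ are those of $\Theta_1$ followed by those of $Y$. Its exterior powers of orders $k,\dots,m$ are therefore asymptotically of rank one. Since $B\to0$, the last factor in (14) changes neither their asymptotic norms nor their limiting left vectors.

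Rotate $\Theta$ to its right singular basis, rotate the first $k$ columns among themselves, and adjust signs. This gives (I$_k$).

**Step 2: initialization.** On bounded time intervals, $\Theta(t)/\epsilon\to e^{tM_0}\Theta_0$. Put $w=\xi_{0,1}\wedge\dots\wedge\xi_{0,l}$. By (R1), as $t\to\infty$,
$$e^{-(s_{0,1}+\dots+s_{0,l})t}\Lambda^l(e^{tM_0}\Theta_0)\to ww^\top\Lambda^l\Theta_0.$$
This limit has norm $\chi_1\cdots\chi_l$. Letting $T_\epsilon\to\infty$ slowly enough gives $\Theta(T_\epsilon)\to0$ and (15) for $k=0$. Hence (I$_0$) holds.

**Step 3: the plateau.** Assume (I$_k$) with $k<m$, and put
$$s=s_{k,1},\qquad h(t)=\alpha_{k,k+1}(t)=e^{s(t-t_{k+1})}.$$
Let $W^1$ be the map of the first $k$ units, and let $\varphi(\Theta_1)=\mathcal L(W^1)-\mathcal L(W_k)$. Near $\Theta_k^*$, the map $\Theta_1\mapsto W^1$ is a submersion onto $\mathcal M_k$. Since the minimum is nondegenerate, on a fixed neighborhood $\mathcal N$ of $\Theta_k^*$ we have
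$$\varphi^{1/2}\asymp\|W^1-W_k\|\asymp\|\nabla\varphi\|.$$
For $k=0$, all three quantities vanish.

Consider $t\ge t^{\rm in}$ for as long as $\Theta_1\in\mathcal N$, $\int_{t^{\rm in}}^t\|M-M_k\|\le1$, and $h\le h_0$. Since $\|M_k\|=s$, Grönwall's inequality gives $\|\Theta_2\|\le6h$. Therefore
$$\dot\Theta_1=-\nabla\varphi+O(h^2),\qquad\dot\varphi\le-2\beta\varphi+Ch^4$$
for some $\beta>0$. With $\eta=\varphi(t^{\rm in})^{1/2}\to0$, it follows that
$$\|W-W_k\|+\|M-M_k\|+\|\dot\Theta_1\|\le C\big(\eta e^{-\beta(t-t^{\rm in})}+h^2\big).\tag{16}$$
The time integral of the right side is $O(\eta+h^2)$. For a small fixed $h_0$ and small $\epsilon$, the first two stopping conditions are thus never reached. So (16) holds until $h=h_0$, and
$$\Theta_1=\Theta_k^*+o(1)+O(h^2).$$
Lemma 6(a), applied to $\dot\theta=M\theta$, also gives
$$\theta_{k+1}=h\,(\xi_{k,1}+o(1)+O(h^2)),\qquad\theta_j=o(h)\quad(j>k+1).\tag{17}$$

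Next let $y_j=P\theta_j$, with $P=I-\Pi$ projecting out $\Theta_1$. We have
$$(2P-I)M_kP-M_k=-M_k\Pi-2\Pi M_kP,\qquad M_k\Theta_1=\dot\Theta_1-(M-M_k)\Theta_1.$$
Thus $\|K-M_k\|$ obeys the bound (16) too. For $I\subset\{k+1,\dots,H\}$ with $|I|=l\le m-k$, let $y_I=\bigwedge_{j\in I}y_j$. Lemma 6(a), applied to the wedge equation with initial values from (I$_k$), gives
$$y_I=\Big(\prod_{j=k+1}^{k+l}\alpha_{k,j}(t)\Big)\big(\mathbf 1_{I=\{k+1,\dots,k+l\}}\,\xi_{k,1}\wedge\dots\wedge\xi_{k,l}+o(1)+O(h^2)\big).\tag{18}$$

**Step 4: the transition.** Shift time by $t_{k+1}$. By Step 3 and continuous dependence, every sequence $\epsilon\to0$ has a subsequence along which the weights converge locally uniformly on $\mathbb R$. By (17), the limit has only $k+1$ nonzero columns. These equal $(\Theta_k^*,e^{st}\xi_{k,1})+O(e^{2st})$ at $-\infty$. Lemma 1 identifies the limit as $(\Gamma_{k+1},0)$, so the whole family converges.

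Let $y'_j$ be the projection of $\theta_j$ orthogonal to the first $k+1$ columns. Take $I\subset\{k+2,\dots,H\}$ with $|I|=l\le m-k-1$. Then $y'_I$ is the interior product of $y_{k+1}/\|y_{k+1}\|^2$ with $y_{k+1}\wedge y_I$. Use the notation $S_\pm,w_\pm$ for stage $k+1$, and put
$$d_l=\prod_{j=k+2}^{k+1+l}\alpha_{k,j}(t_{k+1}),\qquad b_I=\mathbf 1_{I=\{k+2,\dots,k+1+l\}}.$$
For $e^{st}\le h_0$, equation (18) gives
$$y'_I(t_{k+1}+t)/d_l=e^{S_-t}\big(b_Iw_-+o(1)+O(e^{2st})\big).$$

The left side solves a wedge equation whose coefficients converge locally uniformly to those along $\Gamma_{k+1}$. By (13), all its subsequential limits equal one solution $\omega_I$, and $e^{-S_+t}\omega_I(t)\to b_Ic_{k+1,l}w_+$. By the definition of the amplitudes,
$$d_l\,|c_{k+1,l}|\,e^{S_+t}=\prod_{j=k+2}^{k+1+l}\alpha_{k+1,j}(t_{k+1}+t).$$
Since $c_{k+1,l}\ne0$, a new $T_\epsilon\to\infty$ that grows slowly enough gives the hypotheses of Step 1 for $k+1$. This proves (I$_{k+1}$) and part (ii).

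**Step 5: conclusion.** Choose each $T_\epsilon$ slowly enough that the convergence in Step 4 is uniform on $|t-t_k|\le T_\epsilon$. Between these windows, (16) gives $W=W_k+o(1)$. Since the differences $t_{k+1}-t_k$ diverge, (6) follows.

If $m=\min(H,D)$, then $W(t)$ always has rank at most $m$, and $W_m$ is a strict local minimum among such matrices. The loss is nonincreasing. Once $W$ is within $o(1)$ of $W_m$, it therefore remains within $o(1)$ forever.

Finally, (18) gives $\sigma_l(Y)\asymp\alpha_{k,k+l}$ on the plateau. By (14), $\sigma_j(\Theta)\asymp\alpha_{k,j}$ there. A bounded extra time changes singular values by bounded factors, so this estimate extends to $t_{k+1}+O(1)$. Substituting $t=\tau\log(1/\epsilon)$ gives (7). ∎

## C Generic Losses

We prove Theorem 3. Openness follows from Lemma 7. For density, we use two standard facts.

- **(F1)** If an equilibrium of a smooth flow has a positive eigenvalue, the points converging to it form a null set. This follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7).
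- **(F2)** Suppose the limit set of a precompact orbit lies in a compact invariant set on which the flow has a strict Lyapunov function and finitely many equilibria. Then the orbit converges to one equilibrium (Benaïm, 1999, Corollary 5.6 and Proposition 6.4).

A subspace is *isotropic* if the form $x^\top Jx'$ vanishes on it. Until Step 6, assume $2m<p+q$.

**Step 1: nondegenerate critical points.** For each $j$, map the normal bundle of $\mathcal M_j$ to $\mathbb R^{p\times q}$ by $(W,N)\mapsto\nabla\mathcal L(W)+N$. The two spaces have equal dimension. Preimages of $B$ are the rank-$j$ critical points of $\mathcal L-\langle B,\cdot\rangle$, with residual $N$. They are nondegenerate when $B$ is a regular value.

The pairs for which $N$ does not have $D-j$ distinct positive singular values form a null set, so their image is null. By Sard's theorem, we can choose an arbitrarily small $B$ that, for every $j$, is a regular value outside this image. Subtract $\langle B,\cdot\rangle$ from the loss, cut off outside a neighborhood of $\{\mathcal L\le\mathcal L(0)+1\}$.

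We may now assume that, in $\{\mathcal L\le\mathcal L(0)\}$, every rank-$j$ critical point is nondegenerate and its residual has $D-j$ distinct positive singular values. In particular, (R1) holds at every possible saddle, and there are countably many critical points.

**Step 2: almost every orbit reaches a minimum of its own rank.** Let $k\le m$, and consider orbits of (11) in $\mathcal M_k\cap\{\mathcal L<\mathcal L(0)\}$. Each limit set is connected and consists of critical points, so it is a single point. By (F1), only a null set converges to rank-$k$ points that are not minima. It remains to show the same for each critical point $W_*$ of rank $j<k$.

Let $\mathcal B$ be the manifold of pairs $(F,X)$, where $F$ is an isotropic $k$-plane and $X$ is symmetric with range in $F$. Let $W$ be the upper right block of $X$. Define a smooth flow on $\mathcal B$ by moving $F$ with $\dot x=M(W)x$ and setting $\dot X=MX+XM$. Through $X=\Theta\Theta^\top$, the flow (11) on $\mathcal M_k$ is its restriction to the open set where $X$ is positive definite on $F$.

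If $W(t)\to W_*$, then $X(t)\to X_*$, and the limit set lies in the compact invariant fiber over $X_*$. The planes in this fiber are $\mathrm{range}(X_*)\oplus F'$, where $F'$ is an isotropic $(k-j)$-plane in
$$\mathcal E_*=\ker W_*^\top\oplus\ker W_*.$$
They move by $F'\mapsto e^{tM_*}F'$, with $M_*=M(W_*)$. Let $\Pi_{F'}$ be the orthogonal projector onto $F'$. The function $\mathrm{tr}(\Pi_{F'}M_*)$ has derivative $2\|(I-\Pi_{F'})M_*\Pi_{F'}\|_F^2$, so its negative is a strict Lyapunov function.

On $\mathcal E_*$, the nonzero eigenvalues of $M_*$ are simple, and $J$ is definite on the kernel. An invariant isotropic plane is therefore spanned by eigenvectors with nonzero eigenvalues. There are finitely many such planes. By (F2), the orbit converges to one of them, $F'$.

We have $\det(\Theta^\top\Theta)\to0$ and $\frac d{dt}\log\det(\Theta^\top\Theta)=2\,\mathrm{tr}(\Pi_FM)$. Hence $\mathrm{tr}(\Pi_{F'}M_*)\le0$, and $F'$ contains an eigenvector $x$ with eigenvalue $-s<0$.

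Because $2k<p+q$, the orthogonal complement of $F'+JF'$ in $\mathcal E_*$ is nonzero. It is invariant under the anticommuting matrices $M_*$ and $J$. It therefore contains an eigenvector $x'$ with eigenvalue $s'\ge0$. Tilting $x$ toward $x'$ is tangent to the fiber, since $x'\perp JF'$. This tangent vector has eigenvalue $s+s'>0$ for the linearized flow. Fact (F1) now proves the claim.

**Step 3: prescribing the gradient along an arc.** Suppose (R2) and (R3) have been arranged for the stages before $k$. Fix a cutoff $\zeta$ equal to one near $Z_k([-1,1])$. Choose its compact support inside $\{\mathcal L<\mathcal L(W_{k-1})\}$ and away from all critical points.

Let $Z$ be a curve smoothly close to $Z_k$ on $[-1,1]$, so that $\mathcal L(Z(t))$ has negative derivative. Let $g(t)$ be a smooth matrix function supported in $[-\frac12,\frac12]$, with $\langle g,\dot Z\rangle=0$. Define $\pi(W)\in[-1,1]$ by $\mathcal L(Z(\pi(W)))=\mathcal L(W)$, and put
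$$\mathcal P_g(W)=\zeta(W)\,\big\langle g(\pi(W)),\,W-Z(\pi(W))\big\rangle,$$
extended by zero where $\pi$ is undefined.

This function is smooth, and $\nabla\mathcal P_g(Z(t))=g(t)$. It tends smoothly to zero with $g$. Adding a small $\mathcal P_g$ to the loss changes neither the critical points, nor the loss near them, nor the earlier stages.

**Step 4: arranging (R2).** By Step 2, there is an orbit $Z'$ converging to a rank-$k$ minimum, with $Z'(0)$ arbitrarily close to $Z_k(0)$. Interpolate in $\mathcal M_k$ to obtain a curve $Z$ equal to $Z_k$ for $t\le-\frac12$ and to $Z'$ for $t\ge\frac12$. We may take it smoothly close to $Z_k$ on $[-1,1]$.

Let $R_T$ be the tangential part of $R(Z)$, and let $G$ be the tangent vector with $\mathcal A_ZG=\dot Z$. Set
$$\gamma=\frac{\langle R_T,\dot Z\rangle}{\langle G,\dot Z\rangle},\qquad g=R_T-\gamma G.$$
Then $\langle g,\dot Z\rangle=0$. Wherever $Z$ solves (11), we have $\gamma=1$ and $g=0$. Thus $g$ has the required support and is arbitrarily small.

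For the loss $\mathcal L+\mathcal P_g$, the vector field along $Z$ is $\mathcal A_Z(R-g)=\gamma\dot Z$, with $\gamma>0$. The new escape path is a reparametrization of $Z$, and (R2) holds at stage $k$.

**Step 5: arranging (R3).** Fix $1\le l\le m-k$. Apply Step 3 to the new escape path, with $Z=Z_k$ and $g(t)$ normal to $\mathcal M_k$. This leaves $\Gamma_k$ unchanged and replaces $K$ by $K-N(g)$, where $N(g)=\left[\begin{smallmatrix}0&g\\g^\top&0\end{smallmatrix}\right]$.

The coefficient $c_{k,l}$ for the perturbation $zg$ is entire in $z$. It suffices to find one $g$, of any size, that makes it nonzero. Arbitrarily small real $z$ then work too.

Put $\mathcal E(t)=\ker Z_k(t)^\top\oplus\ker Z_k(t)$. This is the orthogonal complement of the columns of $\Gamma_k$ and $J\Gamma_k$. The flow $\dot x=Mx$ preserves the $J$-form, and the columns of $\Gamma_k$ span an isotropic space. Hence $\Psi(t,t')$ maps $\mathcal E(t')$ onto $\mathcal E(t)$ and preserves the $J$-form there.

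As $t\to\pm\infty$, the vectors $w_\pm$ are limits of wedges representing isotropic $l$-planes in $\mathcal E(t)$. Lemma 6 now has two consequences:

- The vector $\Omega_-w_-$ is nonzero and represents an isotropic $l$-plane in $\mathcal E(0)$.
- The functional $w_+^\top\Omega_+$ is nonzero on some isotropic $l$-plane in $\mathcal E(0)$. To obtain one, pull back a plane close to $w_+$ from a large time.

Choose $g$ to be a succession of short pulses near $t=0$. As their lengths shrink with their integrals fixed, the coefficient tends to
$$w_+^\top\Omega_+(\Lambda^l\mathcal G)\,\Omega_-w_-.$$
Here $\mathcal G$ can be any product of matrices $e^{N(g_i)}$ with $g_i$ normal at $Z_k(0)$. The commutators of the $N(g_i)$ span $\mathfrak{so}(p-k)\oplus\mathfrak{so}(q-k)$. These products therefore include $SO(p-k)\times SO(q-k)$, acting on $\mathcal E(0)$.

This group is transitive on isotropic $l$-planes. Indeed, such a plane is given by an orthonormal $l$-frame in each summand, up to a common element of $O(l)$. Since $2l<p+q-2k$, at most one frame is a full basis, and the common element can fix its orientation.

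Some $\mathcal G$ therefore gives a nonzero coefficient. Treat the finitely many $l$ in turn, using continuity to preserve the earlier ones. Induction on $k$ proves density.

**Step 6: the square case.** Let $m=p=q\ge2$. There is a strongly convex quadratic loss with minimizer $I$ and $R(0)=\mathrm{diag}(m,\dots,2,-1)$, because $\langle I,R(0)\rangle>0$. Suppose a sufficiently close loss were $m$-regular. Its minimum $W_m$ would be near $I$, so $\det W_m>0$, while $\det R(0)<0$.

Take $H=m$ and $\Theta_0=(\xi_{0,1},\dots,\xi_{0,m})$. These weights are balanced and have full column rank, and $\det W(0)<0$. So $W(t)$ stays invertible with negative determinant. This contradicts Theorem 2(i). ∎

## D Squared Loss

Write $A=\Sigma_{yz}$, $\Sigma=\Sigma_{zz}$ and $\tilde A=A\Sigma^{-1/2}$.

### D.1 Fixed points

Up to a constant, $\mathcal L=\frac12\|W\Sigma^{1/2}-\tilde A\|_F^2$. Its critical points are
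$$W_I=\sum_{i\in I}e_ie_i^\top A\Sigma^{-1},\qquad\mathcal L(W_I)=-\tfrac12\sum_{i\in I}\mu_i,\qquad I\subset\{1,\dots,D\}$$
(Baldi & Hornik, 1989).

Use the singular bases of $\tilde A$, listing $I$ first, and let $S=\mathrm{diag}(\sqrt{\mu_i})_{i\in I}$. Nearby matrices of the same rank have the form
$$W\Sigma^{1/2}=\begin{bmatrix}S+X&Y\\Y'&Y'(S+X)^{-1}Y\end{bmatrix}.$$
The quadratic part of the loss in this chart is
$$\tfrac12\big(\|X\|_F^2+\|Y\|_F^2+\|Y'\|_F^2\big)-\sum_{i\in I,\ j\le D,\ j\notin I}\sqrt{\mu_j/\mu_i}\;Y_{ij}Y'_{ji}.$$
It is always nondegenerate. It is positive definite exactly when $I=\{1,\dots,|I|\}$.

### D.2 Loss decrease along an escape path

**Lemma 8 (Guaranteed descent).** *In the setting of Lemma 1, suppose $\nabla^2\mathcal L\preceq\lambda I$ with $\lambda>0$, and suppose $W_{k-1}$ minimizes $\mathcal L$ over rank at most $k-1$. Then*
$$\lim_{t\to\infty}\mathcal L(Z_k(t))\le\mathcal L(W_{k-1})-\frac{s^2}{2\lambda}.$$

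*Proof.* Let $E=\mathcal L(W_{k-1})-\mathcal L(Z_k)$. Let $\sigma>0$ be the least eigenvalue of $V^\top V=U^\top U$, with unit eigenvector $b$. Put
$$\hat v=Vb/\sqrt\sigma,\qquad\hat u=Ub/\sqrt\sigma,\qquad\rho=\hat v^\top R\hat u.$$
The function $\sigma$ is locally Lipschitz. At almost every time,
$$\dot\sigma=2\sigma\rho,\qquad\dot E=\|RU\|_F^2+\|R^\top V\|_F^2\ge2\sigma\rho^2.$$

The matrix $Z_k-\sigma\hat v\hat u^\top=V(I-bb^\top)U^\top$ has rank $k-1$. Its loss is at least $\mathcal L(W_{k-1})$ and at most $\mathcal L(Z_k)+\sigma\rho+\lambda\sigma^2/2$. In terms of
$$Q=\frac E\sigma+\frac{\lambda\sigma}2,$$
these facts give
$$\rho\ge Q-\lambda\sigma,\qquad\dot Q\ge2\rho\,\big(\rho-(Q-\lambda\sigma)\big).$$
So $Q$ is nondecreasing while $Q>\lambda\sigma$.

As $t\to-\infty$, Lemma 1 gives $\sigma\sim\frac12e^{2st}$ and $\dot E=\|\dot\Gamma_k\|_F^2\sim s^2e^{2st}$. Thus $Q\to s$. It follows that $Q\ge s$ up to the first time at which $Q=\lambda\sigma$.

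If there is such a time, then at that time $E=Q^2/(2\lambda)\ge s^2/(2\lambda)$. Otherwise, for all time,
$$\dot\sigma\ge2\sigma(s-\lambda\sigma),\qquad E\ge s\sigma-\lambda\sigma^2/2.$$
Then $\sigma$ takes values arbitrarily close to $s/\lambda$, so $\sup E\ge s^2/(2\lambda)$. Since $E$ is nondecreasing, the lemma follows. ∎

### D.3 Proof of Theorem 4

The change of variables $(A,\Sigma)\mapsto(\tilde A,\Sigma)$ is a diffeomorphism, and regularity is an open condition. By Fubini's theorem, we may fix $\tilde A$, and hence all $e_i$ and $\mu_i$, and vary $\Sigma$.

**Step 1: a connected set of covariances.** Put $\tilde A_k=(I-\sum_{i\le k}e_ie_i^\top)\tilde A$, so that $R_kR_k^\top=\tilde A_k\Sigma\tilde A_k^\top$. Let $\mathcal U$ be the open set of $\Sigma\succ0$ satisfying (9).

Along the segment from $\Sigma$ to $\|\Sigma\|I$, the norm of the covariance is constant and each $\|R_k\|$ is nondecreasing. All positive multiples of $I$ lie in $\mathcal U$. Hence $\mathcal U$ is connected.

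On $\mathrm{span}(e_{k+1},\dots,e_D)$, the matrix $R_kR_k^\top$ is positive definite. As a function of symmetric $\Sigma$, it is a linear surjection onto the symmetric matrices on that space. Symmetric matrices with a repeated eigenvalue form an algebraic set of codimension at least two.

Remove the preimages of these sets from $\mathcal U$. The remaining set $\mathcal U'$ is open and connected, has full measure in $\mathcal U$, and contains $I$. On it, the points (8) satisfy (R1).

**Step 2: the limits of the escape paths.** Apply Lemma 8 at $W_{k-1}$, with $\lambda=\|\Sigma\|$. By (9), every limit point $W_I$ of $Z_k$ satisfies
$$|I|\le k,\qquad\sum_{i\in I}\mu_i>\mu_1+\dots+\mu_{k-1}+\mu_{k+1}.$$
This forces $I=\{1,\dots,k\}$. By Section D.1 and induction, (R2) holds throughout $\mathcal U'$.

**Step 3: transmission.** At $\Sigma=I$, the escape path is
$$\Gamma_k=(\Theta_{k-1}^*,\gamma(t)\xi_{k-1,1}),\qquad\dot\gamma=(\sqrt{\mu_k}-\gamma^2/2)\gamma.$$
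For $1\le i\le D-k$, the vector $\xi_{k-1,i+1}=\pm\xi_{k,i}$ is an eigenvector of every $K(t)$, with eigenvalue $\sqrt{\mu_{k+i}}$. Hence $c_{k,l}^2=1$.

By Lemma 7, $c_{k,l}^2$ is real-analytic on the connected set $\mathcal U'$. It is not identically zero, so its zero set is null. This proves (R3) almost everywhere. ∎

### D.4 Data without the gap

*Proof of Proposition 5.* Here $\mu_1=1>\mu_2=a^2/\kappa$ and $\|R_0\|^2=a^2=\|\Sigma\|\mu_2$. Equations (4) and (8) predict the map $\mathrm{diag}(1,0)$ between $\tau_1=1/a$ and $\tau_2=1-(1-1/a)^2<1$.

The first rows $v,u$ of $V,U$ satisfy
$$\dot v=u-v\,U^\top\Sigma U,\qquad\dot u=v-u\,V^\top V.$$
Therefore $\frac d{dt}(\|v\|^2+\|u\|^2)\le2(\|v\|^2+\|u\|^2)$. The upper left entry of $W$ is thus $O(\epsilon^2e^{2t})$. It tends to zero at $t=\tau\log(1/\epsilon)$ for every $\tau<1$, contradicting the prediction. ∎

Finally, we prove the perturbation statement in Section 6. The argument of Section D.3, Step 1, applies to every index set $I$. So for almost every $(A,\Sigma)$, each residual $R(W_I)$ has $D-|I|$ distinct positive singular values. Together with Section D.1, this shows that Step 1 of Appendix C needs no perturbation.

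The remaining perturbations in Appendix C vanish near all critical points, and the only rank-$k$ minimum is the one in (8). The resulting regular loss therefore has the saddles and residuals (8), and hence the same times $\tau_k$. ∎
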